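# Photons or White Noise: A Sharp Threshold for the Gaussian Approximation of Blurred Edges in Photon-Limited Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most theory for recovering edges assumes Gaussian white noise, whereas photon-limited instruments record a Poisson process. This paper determines when the two models are asymptotically equivalent in the sense of Le Cam. The images considered are bounded away from zero and consist of two Lipschitz surfaces separated by an edge of Hölder smoothness $\alpha>1$, across which the jump is bounded below. Under a Bessel blur of order $a\ge0$, equivalence holds if and only if
$$\alpha\,a\,(1+2a)>1 .$$
Above this threshold, each kind of data can be converted into the other on a multiscale partition aligned with the edge. For $a>0$ strictly below it, the Gaussian model has the largest possible deficiency, even if its exposure is multiplied by any constant. Emission tomography with a constant background is also treated. There, equivalence holds for a jump across a convex boundary that surrounds the origin and has curvature bounded above and below. It fails, for every finite $\alpha$, once the class contains all small $C^\alpha$ deformations of a straight edge.

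**Keywords:** Poisson data, asymptotic equivalence, edges, deblurring, tomography

## 1 Gaussian Models in Photon-Limited Imaging

A common way to process photon data is to bin the detections, take square roots [1], and treat the result as Gaussian. Willett and Nowak [2] objected to this practice when they introduced platelets. They argued that bins large enough for a normal approximation give up the spatial detail that an edge-adapted method is meant to recover, and they worked with the Poisson likelihood instead. The issue is still debated. A recent study finds that Gaussian surrogates are competitive in mean squared error even at low dose [3].

Behind the choice of likelihood lies a question about the data themselves. For images made of edges and surfaces, do photons and white noise carry the same statistical information? If they do, every procedure and every lower bound for a bounded loss passes from one model to the other. If they do not, no conversion between them is faithful for all tasks.

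### 1.1 Statistical Comparison of Experiments

Le Cam's distance [4] makes this question precise. On an interval, density estimation and Poisson intensity estimation are asymptotically equivalent to white noise for functions that are bounded below and have more than half a derivative [5, 6]. The exponent $1/2$ is sharp [7]. Ray and Schmidt-Hieber [8] found the order of the distance for Hölder exponents in $(1/2,1]$, and noted that dimensions $d>1$ require other techniques. For regression in dimension $d$, Reiß [9] proved equivalence under Sobolev smoothness greater than $d/2$.

### 1.2 Edges and Multiresolution Methods

The minimax theory of edges is developed in [10, 11], and Candès and Donoho [12] treat tomography in white noise. The equivalence theorems above do not reach these image classes. An unblurred jump already has different limit experiments under the two kinds of noise [13]. Blurring or projection smooths the jump. However, a sinogram of an edge, or an edge under a blur of order at most $1/2$, still does not have one derivative in $L_2$, and so falls short of the usual requirement in the plane. The Fisher information lost by binning is computed in [14], but that calculation does not compare the two noise models.

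### 1.3 Contribution

This paper gives a necessary and sufficient condition for equivalence in Bessel deblurring of the horizon images of [2], taken to be bounded away from zero and to have a nonvanishing jump. The condition couples the order of the blur with the smoothness of the edge. A sufficiently smooth edge gives equivalence under a blur of any positive order, so geometric regularity can replace Sobolev regularity. For tomography, the paper proves equivalence for uniformly curved convex edges and nonequivalence for deformations of a straight edge. I am not aware of an earlier Poisson–Gaussian equivalence theorem for images with an unknown edge.

Section 2 defines the experiments and states a general equivalence theorem. Section 3 treats deblurring, and Section 4 treats tomography. Section 5 lists limitations and open questions. The proofs are in Appendices A–C.

## 2 Edge-Adapted Partitions and Gaussian Approximation

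### 2.1 Poisson and Gaussian Experiments

Let $Q=[0,1]^2$, with points $q=(x,y)$, and let $\lambda$ range over a family of intensities on $Q$. At exposure $n$, the experiment $\mathcal P_n$ observes a Poisson process of intensity $n\lambda$. The experiment $\mathcal G_n$ observes
$$dY(q)=2\sqrt{n\lambda(q)}\,dq+dW(q),$$
where $W$ is white noise.

The deficiency $\operatorname{def}(\mathcal E,\mathcal E')\in[0,1]$ is the infimum, over Markov kernels, of the worst-case total variation error in simulating the data of $\mathcal E'$ from those of $\mathcal E$. Le Cam's distance $\Delta$ is the larger of the two deficiencies. For a loss with values in $[0,1]$, any rule in one experiment is matched within $\Delta$, at every $\lambda$, by a rule in the other.

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The distance $d_H$ dominates total variation, and $d_H^2$ is subadditive over products. In both experiments,
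$$d_H^2(\text{law at }\lambda,\ \text{law at }\lambda')\le n\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2 .$$
Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on the member of the family. For integer $\alpha$, the class $C^\alpha$ requires a Lipschitz derivative of order $\alpha-1$.

### 2.2 Haar Analysis of a Single Cell

Consider a pair of Markov kernels, one in each direction, between the Poisson and Gaussian data on a region. Say that the pair *converts the region with error* $\epsilon$ if both kernels reach their target laws within squared Hellinger distance $\epsilon$. Data on disjoint regions are independent, so these errors add.

Let $B$ be a rectangle carrying a known measure $\nu$ with density $\asymp1$, and suppose $n\nu(B)\gtrsim1$. Bisect $B$ recursively into halves of equal $\nu$-mass, alternating the two coordinate directions. Let $E_j$ denote $\nu$-averaging over the $2^j$ cells at level $j$. Let $J\ge0$ be the least integer with $2^J\ge n\nu(B)$.

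**Lemma 1** *Suppose $\lambda\,dq=g\,d\nu$ on $B$, with $g\asymp1$. Kernels that do not depend on $g$ convert $B$ with error $\lesssim(\log n)^2\operatorname{cost}(B)$, where*
$$\operatorname{cost}(B)=\frac1{n\nu(B)}+\max_{0\le j\le J}\frac{2^j}{\nu(B)}\|g-E_jg\|_{L_2(\nu)}^2+n\|g-E_0g\|_{L_4(\nu)}^4 .$$

This is a local form of the construction of Brown, Carter, Low and Zhang [6]. It rests on the same splitting of a parent count among its children as the likelihood factorization in [2]. The main task is to find a partition of small total cost.

### 2.3 Equivalence Theory for Edges

Fix $0<a<1$, $\alpha>1$ and $L\ge3$. Consider a family of continuous intensities $\lambda\asymp1$. Suppose each has an associated curve $H:[0,1]\to[1/L,1-1/L]$ with $\|H\|_{C^\alpha}\lesssim1$, and put
$$F(x,u)=\lambda(x,H(x)+u).$$
The family has *edges of type $(a,\alpha)$* if $F$ is $C^1$ off $\{u=0\}$ and the following conditions hold uniformly.

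- **(E1)** $|\partial_uF|\lesssim|u|^{a-1}$ and $|\partial_xF|\lesssim|u|^{a-1/\alpha}$.
- **(E2)** For one choice of sign, $\pm(F(x,u)-F(x,-u))\gtrsim u^a$ for all $x$ and all small $u>0$.
- **(E3)** For some $\eta,C>0$ and all small $\rho$, the gradient $\nabla\lambda$ has $C^\eta$ norm $\lesssim\rho^{-C}$ on each of the regions $\pm(y-H(x))\ge\rho$.

**Theorem 1** *If a family has edges of type $(a,\alpha)$ and $1/\alpha<\min\{a(1+2a),2a\}$, then $\Delta(\mathcal P_n,\mathcal G_n)=O(n^{-\kappa})$ for some $\kappa>0$.*

The proof, in Appendix A, uses part of the data to locate the edge. At distance $t$ from the estimated edge, it then uses cells parallel to it with proportions $t^{1/\alpha}\times t$.

## 3 Photon-Limited Deblurring

### 3.1 The Threshold

Let $\mathcal F_\alpha$ consist of the images
$$f(x,y)=f_1(x,y)\,1_{\{y>H(x)\}}+f_2(x,y)\,1_{\{y\le H(x)\}}$$
on $\mathbb R^2$ that satisfy three conditions:

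- $f_1$ and $f_2$ are $L$-Lipschitz, with values in $[1/L,L]$;
- $H$ takes values in $[1/L,1-1/L]$, and $\|H\|_{C^\alpha}\le L$;
- $|f_1-f_2|\ge1/L$ on the graph of $H$.

The observed intensity is the restriction to $Q$ of $Kf$. Here $K$ is the Bessel blur of order $a$, with transfer function $(1+|\omega|^2)^{-a/2}$. The case $a=0$ is direct observation.

**Theorem 2** *Let $\alpha>1$ and $a\ge0$, and let $f$ range over $\mathcal F_\alpha$.*

*(i) If $\alpha a(1+2a)>1$, then $\Delta(\mathcal P_n,\mathcal G_n)=O(n^{-\kappa})$ for some $\kappa>0$.*

*(ii) If $\alpha a(1+2a)\le1$, then $\liminf_n\Delta(\mathcal P_n,\mathcal G_n)>0$.*

*(iii) Let $a>0$ and fix $C_0\ge1$. Then $\operatorname{def}(\mathcal G_{C_0n},\mathcal P_n)$ tends to $1$ if $\alpha a(1+2a)<1$, and has positive lower limit if $\alpha a(1+2a)=1$.*

The critical order of blur is therefore
$$a_*(\alpha)=\tfrac14\left(\sqrt{1+8/\alpha}-1\right).$$
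It decreases from $1/2$ to $0$ as $\alpha$ increases. For $C^2$ edges it equals $(\sqrt5-1)/4\approx0.309$. Parts (ii) and (iii) use only $f_1=1$ and $f_2=2$, so smoother surfaces do not move the threshold.

A heuristic explains the exponent. The edge can be located to height $h$ over windows of width $w=h^{1/\alpha}$, where $nwh^{1+2a}\approx1$. A $w\times h$ box holds about $h^{-2a}$ photons. When the box is rescaled to a square, their spacing is $\delta=h^a$. Each box carries information of order $\delta^{1+2a}$ at scales finer than $\delta$, where the data are far from Gaussian. The total over all $1/w$ boxes is $h^{a(1+2a)-1/\alpha}$.

Appendix B turns this into a lower bound through a task in which the observer marks a sparse set of locations. Photons point to individual locations. Gaussian data spread the same information too evenly for a sparse set to collect it. The use of Fourier analysis over a family of test regions is related to Beck's lower bound for coupling empirical processes [15].

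### 3.2 The Effect of Square Bins

For $a_*(\alpha)<a<1/2$, the Gaussian model is valid, but it cannot be reached through square bins whose mean counts stay bounded below.

**Proposition 1** *Let $0<a<1/2$, and bin the photons into $N\times N$ equal pixels, where $N^2=O(n)$. There are pairs of images in $\mathcal F_\alpha$ that the unbinned data distinguish with error probability tending to zero, while the total variation distance between their binned laws tends to zero.*

In this range, the objection raised in [2] applies to the bins and not to the Gaussian model.

## 4 Emission Computed Tomography

Put $e_\varphi=(\cos\varphi,\sin\varphi)$ and $\mathcal Rf(\varphi,s)=\int f(se_\varphi+te_\varphi^\perp)\,dt$. The intensity on the space of lines is
$$\lambda=1+\mathcal Rf,\qquad(\varphi,s)\in[0,2\pi]\times[0,1].$$
The constant represents a known background of accidental detections. Rescaling $\varphi$ identifies this domain with $Q$.

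Two classes are compared. For the first, fix $\beta\in(1,2]$. The *curved class* consists of the images $f=f_1+f_21_D\ge0$ that satisfy three conditions:

- $f_1$ and $f_2$ vanish outside the unit disc and have $C^\beta$ norm at most $L$;
- $|f_2|\ge1/L$ on $\partial D$;
- $D$ is convex, with a $C^2$ support function $H$ such that $1/L\le H\le1-1/L$ and $1/L\le H+H''\le L$.

The quantity $H+H''$ is the radius of curvature of $\partial D$.

For the second class, fix a smooth domain $D_0$ with closure in the open unit disc. Suppose its upper boundary contains a segment of the line $y=1/2$. The *straight class* consists of the images $1_D$ obtained by replacing that segment with the graph of $1/2+H$. Here $H$ vanishes near the endpoints and has $C^\alpha$ norm at most a small fixed constant.

**Theorem 3** *(i) Over the curved class, $\Delta(\mathcal P_n,\mathcal G_n)=O(n^{-\kappa})$ for some $\kappa>0$.*

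*(ii) Over the straight class, $\liminf_n\Delta(\mathcal P_n,\mathcal G_n)>0$ for every $1<\alpha<\infty$.*

The failure in (ii) comes from the lines that graze the segment. They receive only $O(1)$ photons. Those photons nevertheless carry a fixed share of the evidence on whether the edge is flat or has roughness of height $n^{-1/2}$. Appendix C gives the proof.

## 5 Conclusions and Open Questions

Whether photon data from an edge may be treated as Gaussian depends on the geometry of the edge. For the deblurring classes studied here, the exact condition is $\alpha a(1+2a)>1$. In tomography, uniform convexity suffices, and no finite degree of smoothness can replace it.

The equivalence results assume a single edge in the plane, an intensity bounded below, and a nonvanishing jump. Dark backgrounds, fading edges and three-dimensional images are not treated, and the exponents $\kappa$ are not optimized. The nonequivalence results show that some bounded loss separates the models. They do not assert that the minimax rates for squared error differ.

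## A Proof of the General Equivalence Theorem

**Proof of Lemma 1** We use Theorems 4 and 5 of [6]. Let $U$ be an independent uniform variable on $[-\frac12,\frac12)$.

- If $X$ is Poisson with mean $\zeta$, then $2\operatorname{sgn}(X+U)\sqrt{|X+U|}$ is within squared Hellinger distance $C/\zeta$ of $\mathcal N(2\sqrt\zeta,1)$.
- Let $X$ be binomial $(N,p)$. Let $\Phi_N$ be the distribution function of $X+U$ when $p=\frac12$, and let $\Phi$ be the standard normal distribution function. For every real $b$, the squared Hellinger distance from $\Phi^{-1}(\Phi_N(X+U))$ to $\mathcal N(b,1)$ is
$$\lesssim(2p-1)^2+N(2p-1)^4+\big(\sqrt N(2p-1)-b\big)^2. \tag{1}$$

Put $\bar g=E_0g$, and regard the Gaussian data as a shift experiment on $L_2(\nu)$ with mean $2\sqrt{ng}$. Replace this mean by
$$2\sqrt{n\bar g}+\sqrt{n/\bar g}\,(E_Jg-\bar g).$$
By Taylor's formula, the squared norm of the change is $\lesssim\operatorname{cost}(B)$.

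The modified experiment is equivalent to observing its Haar coefficients, which are independent normal variables of variance one. The top coefficient has mean $2\sqrt{n\bar g\nu(B)}$. For a cell $S$ at level $j<J$, let $g_S$ be the average of $g$, and let $g_S\pm d_S$ be its averages on the two children. The coefficient of $S$ has mean $b_S=d_S\sqrt{n\nu(S)/\bar g}$.

Apply the first transformation above to the total count, and the second to every split. Given the count $N_S$, the split of $S$ is binomial with $2p-1=d_S/g_S$. Since $\mathbb E(\sqrt{N_S}-\sqrt{\mathbb EN_S})^2\le1$, the expectation of (1) with $b=b_S$ is
$$\lesssim d_S^2+n\nu(S)\big(d_S^4+d_S^2(g_S-\bar g)^2\big).$$
Summed over level $j$, the first term equals $2^j\|E_{j+1}g-E_jg\|_2^2/\nu(B)$. By Jensen's inequality, the remaining terms sum to $O(n\|g-\bar g\|_4^4)$.

The splits at one level are conditionally independent given the coarser levels. Replace the levels by their normal counterparts one at a time, starting with the finest. The triangle inequality for $d_H$ gives a total squared error $\lesssim(J+1)^2\operatorname{cost}(B)$.

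The transformed variables determine the counts. Inverting the transformations, with a negative total count replaced by zero, gives the reverse kernel for the counts with the same bound. Finally, scatter each level-$J$ count within its cell according to $\nu$. This adds an error $\lesssim n\|g-E_Jg\|_2^2\le\operatorname{cost}(B)$. ∎

**Pilot samples.** We use Nussbaum's splitting argument [5]. Suppose that an independent pilot sample, of either type and with exposure $\asymp n$, selects kernels that convert $Q$ with error $O(n^{-\kappa})$, outside an event of probability $O(1/n)$. Each experiment is equivalent to two independent copies at exposure $n/2$. Keeping one copy as the pilot and converting the other gives
$$\mathcal P_{n/2}\otimes\mathcal P_{n/2}\ \approx\ \mathcal P_{n/2}\otimes\mathcal G_{n/2}\ \approx\ \mathcal G_{n/2}\otimes\mathcal G_{n/2}.$$
Hence $\Delta\lesssim n^{-\kappa/2}+n^{-1}$.

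Put $\Theta=\lambda$ for a Poisson pilot and $\Theta=\sqrt\lambda$ for a Gaussian pilot. Fix $n^{O(1)}$ test functions $\phi$. By Bernstein's inequality or the normal tail bound, outside an event of probability $O(1/n)$ the pilot estimates every $\int\phi\Theta$ with error
$$\lesssim\|\phi\|_2\sqrt{\frac{\log n}n}+\|\phi\|_\infty\frac{\log n}n. \tag{2}$$
Statements about pilots below hold outside such an event.

**Lemma 2** *Let a region be tiled by rectangles $T$ with sides $\asymp r=n^{-1/8}$. Suppose that $\lambda\asymp1$ and that the weak gradient $V=\nabla\log\lambda$ satisfies*
$$\sum_T\inf_{v\in\mathbb R^2}\int_T|V-v|^4\lesssim n^{-4\kappa}$$
*for some $0<\kappa\le1/5$. Then a pilot selects kernels that convert the region with error $\lesssim n^{-2\kappa}\log^2n$.*

**Proof** Let $\phi_T\ge0$ be a rescaled smooth bump of integral one inside $T$. Define
$$v_T=\frac{\int\phi_T\Theta V}{\int\phi_T\Theta}.$$
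The numerator equals $-\int\Theta\nabla\phi_T$ for a Poisson pilot, and twice that for a Gaussian pilot. Thus $|v_T|\lesssim1/r$, and (2) yields an estimate $p_T$ with error $\lesssim n^{-1/4}\sqrt{\log n}$. Since $v_T$ averages $V$ with weights $\lesssim1/|T|$, Jensen's inequality gives
$$\sum_T\int_T|V-p_T|^4\lesssim n^{-4\kappa}.$$

Divide each $T$ into rectangles $B$ with sides $\asymp\ell$, where $n\ell^4=n^{2\kappa}$. Note that $\ell\le r$. On $B$, with center $q_B$, take $d\nu=e^{p_T\cdot(q-q_B)}dq$. This is a product measure with density $\asymp1$, so its level-$j$ cells have sides $\asymp\ell2^{-j/2}$. Also $|\nabla g|\lesssim|V-p_T|$. Poincaré's inequality gives
$$\operatorname{cost}(B)\lesssim\frac1{n\ell^2}+\int_B|V-p_T|^2+n\ell^4\int_B|V-p_T|^4 .$$
Each term sums to $O(n^{-2\kappa})$. Lemma 1 completes the proof. ∎

For the rest of this appendix, define $h$ and $w$ by
$$w=h^{1/\alpha},\qquad nwh^{1+2a}=\log^2n .$$
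The next lemma uses local polynomial edge fitting in the manner of [10].

**Lemma 3** *For edges of type $(a,\alpha)$, a pilot produces $\hat H$, with values in $[1/L,1-1/L]$ and bounded $C^\alpha$ norm, such that $e=H-\hat H$ satisfies $|e|\lesssim h$ and $|e'|\lesssim h/w$.*

**Proof** Both choices of $\Theta$ satisfy (E2) and the first bound in (E1). Fix a small $c>0$, and put $d=\lceil\alpha\rceil-1$. Divide $[0,1]$ into intervals $I$ of length $\asymp w$, short enough that $H$ is within $ch/2$ of a polynomial of degree at most $d$ on each.

On each $I$, take a $ch/2$-net, of size $n^{O(1)}$, of the polynomials of degree at most $d$ with values in $[1/(2L),1-1/(2L)]$. For $P$ in the net, put
$$T_I(P)=\frac1{|I|h}\int_I\int_0^h\big[\Theta(x,P(x)+z)-\Theta(x,P(x)-z)\big]\,dz\,dx .$$
By (2), all these numbers are estimated within $o(h^a)$. Select the $P$ whose estimate has the largest absolute value.

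Some $P_0$ in the net is within $ch$ of $H$. By (E2) and the $a$-Hölder continuity of $\Theta$ in $y$, we have $|T_I(P_0)|\gtrsim h^a$ when $c$ is small. For any $P$, (E1) bounds the integrand by
$$Ch^a\big(1+|P(x)-H(x)|/h\big)^{a-1}.$$
Suppose $\sup_I|P-P_0|\ge Rh$. By Remez's inequality, $|P-P_0|\ge\sqrt R\,h$ outside a fraction $O(R^{-1/(2d)})$ of $I$. Hence
$$|T_I(P)|\lesssim h^a\big(R^{-1/(2d)}+R^{(a-1)/2}\big).$$
For a large fixed $R$, no such $P$ is selected.

Choose any admissible $\hat H$ within $(R+1)h$ of all the selected polynomials. One exists, because $H$ qualifies. Then $|e|\lesssim h$, and interpolation with the $C^\alpha$ bound gives $|e'|\lesssim h^{1-1/\alpha}$. ∎

**Proof of Theorem 1** Use half of the pilot to obtain $\hat H$. Choose a smooth $\psi$ on $[-\frac12,\frac12]$ that vanishes at the endpoints, equals one near zero, and has $|\psi'|\le2+1/L$. Change variables by
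$$y=\tfrac12+z+(\hat H(x)-\tfrac12)\psi(z).$$
Then $\partial y/\partial z\asymp1$, and both experiments keep their form, with intensity $\Lambda=\lambda\,\partial y/\partial z$. Near $z=0$,
$$\Lambda(x,z)=F(x,z-e(x)).$$
Let $t_0$ be a constant multiple of $h$ with $t_0\ge h$ and $|e|\le t_0/2$. Let $\rho=2^it_0\asymp n^{-\epsilon}$, where $i$ is an integer and $\epsilon>0$ is small. There are three zones. In the first two, $\nu$ is Lebesgue measure.

*The core $|z|\le t_0$.* Tile it by $O(1/w)$ rectangles $B$ with sides $\asymp w\times h$. A level-$j$ cell has sides $\asymp rw\times rh$, where $r=2^{-j/2}$. On such a cell, $u=z-e(x)$ varies by $O(rh)$. The oscillation of $\Lambda$ on the cell is
$$\lesssim h^ar\,(r+|u|/h)^{a-1}.$$
When $|u|$ exceeds a large multiple of $rh$, this follows directly from (E1). Otherwise, join two points by moving vertically to the level $u=rh$ and then along that level, and integrate (E1) along this path.

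It follows that
$$\frac{2^j}{|B|}\|\Lambda-E_j\Lambda\|_2^2\lesssim h^{2a}\int_0^C(r+v)^{2a-2}\,dv\lesssim h^{2a}(1+r^{2a-1})\log n .$$
For $j\le J$ we have $r^{-2}\lesssim nwh=h^{-2a}\log^2n$. The other two terms of the cost are $\lesssim h^{2a}\log^2n$. Up to a power of $\log n$, the whole core therefore costs at most
$$h^{\min\{a(1+2a),\,2a\}-1/\alpha}.$$

*The strips $t\le|z|\le2t$, for $t=t_0,2t_0,\dots,\rho/2$.* Here $|u|\asymp t$. Condition (E1) and Lemma 3 give
$$|\partial_z\Lambda|\lesssim t^{a-1},\qquad|\partial_x\Lambda|\lesssim t^{a-1/\alpha}.$$
Define $r\le1$ by $nr^4t^{1+2a+1/\alpha}=1$. Tile the strips by rectangles with sides $\asymp rt^{1/\alpha}\times rt$. Each has $n|B|\asymp(rt^a)^{-2}$, and its level-$j$ oscillations are $\lesssim rt^a2^{-j/2}$. Each therefore costs $O(r^2t^{2a})$. There are $O(r^{-2}t^{-1/\alpha})$ of them. Summing over $t$ gives a total cost $O(\rho^{2a-1/\alpha})$.

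*The exterior $|z|\ge\rho$.* By (E3), $\nabla\log\Lambda$ has a Hölder norm $\lesssim\rho^{-C'}$, with a fixed positive exponent, on each of these two rectangles. For small $\epsilon$, the hypothesis of Lemma 2 holds with some $\kappa>0$. Apply that lemma with the other half of the pilot, which is independent of $\hat H$.

All three contributions decay as powers of $n$. Lemma 1 and the splitting argument finish the proof. ∎

## B Proof of the Deblurring Theorem

We use standard properties of Bessel potentials [16, Ch. V]. For $a>0$, the kernel $k$ of $K$ is positive and has integral one. It is smooth away from zero and decays exponentially with its derivatives. For $a<2$ and $|q|\le1$,
$$k(q)\asymp|q|^{a-2},\qquad|\nabla k(q)|\lesssim|q|^{a-3}.$$
The operator $K$ maps bounded functions to Hölder functions and raises Besov smoothness by $a$.

**Proof of Theorem 2(i)** First let $a>3/4$. Take a smooth compactly supported $\chi$ equal to one near $Q$. The bound $\|(\chi f)(\cdot+v)-\chi f\|_4^4\lesssim|v|$ places $\chi f$ in a ball of $B^{1/4}_{4,\infty}$. The function $K((1-\chi)f)$ is uniformly smooth on $Q$. Since $a+1/4>1$, the gradient $\nabla\lambda$ is bounded in $L_4(Q)$ and has $L_4$ modulus of continuity $O(|v|^\eta)$ for some $\eta>0$.

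Because $\lambda$ is Hölder and bounded below, the same holds for $\nabla\log\lambda$, with a possibly smaller $\eta$. Lemma 2 applies on all of $Q$, and the splitting argument gives the result.

Now let $a\le3/4$. The hypothesis implies $1/\alpha<\min\{a(1+2a),2a,1\}$. Decreasing $\alpha$, and increasing $L$ if needed, enlarges the class. So we may assume
$$a<1/\alpha<\min\{a(1+2a),2a,1\}.$$
Let $v(x)=(f_2-f_1)(x,H(x))$. Off the edge,
$$\nabla\lambda(x,y)=KA(x,y)+\int k\big(x-x',y-H(x')\big)\,v(x')\,\big(H'(x'),-1\big)\,dx', \tag{3}$$
where $A$ is the bounded, absolutely continuous part of $\nabla f$. With $u=y-H(x)$, the argument of $k$ has norm $\asymp|x-x'|+|u|$.

This gives $|\partial_uF|\lesssim|u|^{a-1}$. Since $v$ has constant sign and $|v|\ge1/L$, it also gives $\pm\partial_uF\ge c|u|^{a-1}-C$ for one choice of sign. Integration proves (E2).

The derivative $\partial_xF$ equals $(\partial_x+H'(x)\partial_y)\lambda$, so its integrand contains the factor $H'(x')-H'(x)$. That factor is $O(|x-x'|^{1-1/\alpha})$. Since $a<1/\alpha$,
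$$|\partial_xF|\lesssim1+\int_0^\infty(r+|u|)^{a-2}r^{1-1/\alpha}\,dr\lesssim|u|^{a-1/\alpha}.$$
Finally, $KA$ is Hölder, and the integral in (3) has gradient $O(|u|^{a-2})$. This proves (E3), and Theorem 1 applies. ∎

**Proof of Theorem 2(iii)** The hypotheses force $a<1/2$. We may assume $2a\alpha>1$. At equality this is automatic. In the strict case, increase $\alpha$ while keeping $\alpha a(1+2a)<1$. This is allowed because the edges constructed below can be placed in an arbitrarily small $C^\alpha$ ball about $H=1/2$.

Let $\mu>0$ be a small constant. Implicit constants may depend on $C_0$, but not on $\mu$.

*Step 1: the prior.* Take $f_1=1$ and $f_2=2$. Put $w=1/m$ and $h=c_1w^\alpha$, with $c_1$ small. Choose the integer $m$ so that $nwh^{1+2a}\asymp1$, and set
$$M=nwh\asymp h^{-2a},\qquad\delta=\sqrt{\mu/M},\qquad\varepsilon=h\delta .$$
In column $i\le m$, use coordinates $p=(\xi,z)$, where $x=(i-\frac12+\xi)w$, $y=\frac12+hz$ and $|\xi|\le\frac12$. Integrals in $p$ use the rescaled area element $d\xi\,dz$.

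Fix two smooth functions with values in $[0,1]$. The first, $\chi$, is supported in $(-\frac12,\frac12)$ and equals one on $[-\frac14,\frac14]$. The second, $\chi_1\not\equiv0$, is supported in $(-\frac14,\frac14)$. Independently in each column, draw $\theta_i=(t,s,\tau)$ uniformly from $[-1,1]^2\times\{-1,0,1\}$, and use the edge
$$z=(t+s\xi)\chi(\xi)+\tau\delta\chi_1(\xi).$$
Outside the columns the edge is flat. These images $f_\theta$ belong to $\mathcal F_\alpha$.

Let $f_*$ be the image with the flat edge $y=1/2$, and let $\lambda_*=Kf_*$. The kernel bounds give
$$|\lambda_\theta-\lambda_*|\lesssim h^a\big(1+|y-\tfrac12|/h\big)^{a-1}. \tag{4}$$

Put $b_{\pm1}=1$ and $b_0=-2$. Within one column, $\sum_\tau b_\tau f_\theta$ equals
$$\Psi_{t,s}(p)=\operatorname{sgn}(z-t-s\xi)\,1\{|z-t-s\xi|<\delta\chi_1(\xi)\}.$$
This function is supported in $\Omega=[-\frac14,\frac14]\times[-2,2]$. For $\phi\in L_2([-1,1]^2)$ and $g\in L_2(\Omega)$, we claim that
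$$\Big\|\iint\phi(t,s)\Psi_{t,s}\,dt\,ds\Big\|_2^2\lesssim\delta^3\|\phi\|_2^2,\qquad\iint\langle g,\Psi_{t,s}\rangle^2\,dt\,ds\lesssim\delta^3\|g\|_2^2. \tag{5}$$

To prove the first bound, take the Fourier transform in $z$ of the function inside the norm. At frequency $\omega$, its modulus is
$$\lesssim\min(\delta^2|\omega|,|\omega|^{-1})\,|\hat\phi(\omega,\xi\omega)|.$$
Square, integrate, and use $\xi\omega$ as a new variable. The resulting weight $\min(\delta^2|\omega|,|\omega|^{-1})^2/|\omega|$ is at most $\delta^3$. The second bound follows by duality.

*Step 2: a more informative Gaussian experiment.* By (4),
$$n\|\lambda_\theta-\lambda_*\|_4^4\lesssim nh^{1+4a}\asymp h^{2a}/w\to0 .$$
Up to a known shift and $o(1)$ in total variation, the Gaussian mean is therefore $\sqrt{C_0n/\lambda_*}\,K(f_\theta-f_*)$ on $Q$.

Let $K'$ be the multiplier $(1+\omega_2^2)^{-a/2}$, which acts only in $y$. Since $\lambda_*\ge1$, the mean above is the image of $\sqrt{C_0n}\,K'(f_\theta-f_*)\in L_2(\mathbb R^2)$ under a fixed linear contraction $\mathcal T$. A Gaussian shift with mean $\mathcal TG$ can be simulated from one with mean $G$: apply $\mathcal T$ and add independent noise of covariance $I-\mathcal T\mathcal T^*$.

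It thus suffices to bound the performance of the experiment built from $K'$. In that experiment the columns are independent, and each depends only on its own parameter. Write $G_\theta$ for the mean in one column. Since $a<1/2$, an interval $I$ satisfies $\|K'1_I\|_{L_2(\mathbb R)}^2\lesssim|I|^{1+2a}$. Hence
$$\|G_\theta\|\lesssim1,\qquad\|G_\theta-G_{\theta'}\|^2\lesssim\big(|t-t'|+|s-s'|+\delta|\tau-\tau'|\big)^{1+2a}. \tag{6}$$

Let $\mathbb E_0$ denote expectation under pure noise, and let $\pi$ be the prior in one column. Define
$$Z_\theta=\exp\big(W(G_\theta)-\tfrac12\|G_\theta\|^2\big),\qquad A(p)=\int b_\tau\Psi_{t,s}(p)Z_\theta\,d\pi(\theta).$$
Define $Z'_\theta$ and $A'$ in the same way from $\sqrt3\,G_\theta$. By (6), Dudley's entropy bound and Gaussian concentration [17],
$$\mathbb E_0\sup_\theta Z_\theta\lesssim1. \tag{7}$$

The identity $\mathbb E_0Z'_\theta Z'_{\theta'}=e^{3\langle G_\theta,G_{\theta'}\rangle}$ gives $\mathbb E_0(Z'_\theta-Z'_{\theta'})^2\lesssim\|G_\theta-G_{\theta'}\|^2$. Since $\sum_\tau b_\tau=0$, the bounds (5) and (6) imply
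$$\int_\Omega\mathbb E_0A'(p)^2\,dp\lesssim\delta^{4+2a}.$$
For a large constant $R$, put
$$\Gamma=\{p\in\Omega:\ \mathbb E_0A'(p)^2\le R\delta^{4+2a}\}.$$
Then $|\Omega\setminus\Gamma|\lesssim1/R$.

Nelson's hypercontractivity theorem [18] states that the Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L_2$ to $L_4$. That operator sends $Z'_\theta$ to $Z_\theta$. Therefore
$$\mathbb E_0A(p)^4\le R^2\delta^{8+4a},\qquad p\in\Gamma. \tag{8}$$

*Step 3: the task.* Tile $\Omega$ by equal square pixels with side between $\delta/(2R)$ and $\delta/R$. An action chooses a set $U_i$ in each column. Each $U_i$ must be the intersection of $\Gamma$ with a union of pixels, and must satisfy $|U_i|\le5\mu$. The payoff is
$$\Pi=\sum_ib_{\tau_i}\int_{U_i}\Psi_i,\qquad\Psi_i=\Psi_{t_i,s_i}.$$
Set $\gamma=m\sqrt\mu\,\delta^{2+a}$ and $\sigma^2=m\mu\delta^3$. Then
$$\gamma^2/\sigma^2=m\delta^{1+2a}\asymp\mu^{1/2+a}\,w^{\alpha a(1+2a)-1}. \tag{9}$$

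*Step 4: photons achieve a payoff of order $\gamma$.* Let $U_i$ be the part of $\Gamma$ covered by occupied pixels. Each window $\Omega$ has mean count at most $4M$, and $M$ is a positive power of $n$. Hence all the size constraints hold with probability tending to one. We analyze this rule without the constraints. Replacing it by the empty action when they fail changes any bounded payoff by $o(1)$ in expectation.

Let $\mu'\asymp\mu/R^2$ be $M$ times the pixel area, and let a bar denote pixel averaging. A pixel is occupied with probability $o_\theta=1-\exp(-\mu'\bar\lambda_\theta)$. Let $\theta^\circ$ be $\theta$ with every $\tau_i$ set to zero. Then
$$\Pi=\big(\Pi-\mathbb E[\Pi\mid\theta]\big)+\sum_ib_{\tau_i}\int_\Gamma\Psi_i\,o_{\theta^\circ}+\sum_ib_{\tau_i}\int_\Gamma\Psi_i\,(o_\theta-o_{\theta^\circ}). \tag{10}$$

The first term is centered. Pixels are independent given $\theta$, and $\|\Psi_i\|_1\lesssim\delta$, so its variance is $\lesssim m\mu\delta^3=\sigma^2$.

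Given $\theta^\circ$, the second term is a sum of independent centered variables. Let $o_*$ be the occupation probability for the flat edge. By (4), $|o_{\theta^\circ}-o_*|\lesssim\mu h^a$. Applying (5) to $g=1_\Gamma o_*$ bounds the variance by
$$Cm(\mu^2\delta^3+\mu^2h^{2a}\delta^2)\lesssim\sigma^2 .$$

For the third term, write $f_\theta-f_{\theta^\circ}=\sum_jd_j$, with $d_j$ supported in column $j$. These functions live within vertical distance $\varepsilon$ of a Lipschitz graph, so $K(\sum_j|d_j|)\lesssim\varepsilon^a$. On window $i$, the terms $j\ne i$ contribute only $O(\varepsilon w^{a-1})=o(\varepsilon^a)$. Linearizing the exponential shows that the third term equals
$$\mu'\sum_iX_i+O\big(m\mu'\delta\varepsilon^a(\mu+o(1))\big),\qquad X_i=b_{\tau_i}\int_\Gamma\Psi_i\,\overline{Kd_i}.$$
The $X_i$ are independent and identically distributed, with $|X_i|\lesssim\delta\varepsilon^a$ and
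$$\mathbb EX_i=\tfrac13\,\mathbb E\int_\Gamma\Psi_i\,\overline{K\Psi_i}.$$

In the original coordinates, $\|\Psi_i\|_2^2\asymp w\varepsilon$ and $\|\Psi_i(\cdot+v)-\Psi_i\|_2^2\lesssim w|v|$. At least half of the Fourier energy of $\Psi_i$ therefore lies in $|\omega|\le C/\varepsilon$. The symbol of $K$ is positive everywhere and is $\gtrsim\varepsilon^a$ on that disc. In rescaled area, this gives
$$\int_\Omega\Psi_i\,K\Psi_i\gtrsim\delta\varepsilon^a .$$

Pixel averaging changes this integral by $O(\delta\varepsilon^a/R)$, because $\|\bar\Psi_i-\Psi_i\|_1\lesssim\delta/R$ and $|K\Psi_i|\lesssim\varepsilon^a$. Restriction to $\Gamma$ changes its expectation by the same order, because $\mathbb E|\Psi_i(p)|\lesssim\delta$. Now fix $R$ large, independently of $\mu$, so that $\mathbb EX_i\gtrsim\delta\varepsilon^a$.

We have $m\mu'\delta\varepsilon^a\asymp\gamma$. For small $\mu$, the third term of (10) is therefore always $O(\gamma)$. By the law of large numbers, it is at least $c_2\gamma$ with probability tending to one, where $c_2>0$ does not depend on $\mu$.

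*Step 5: Gaussian data achieve less.* Take any rule in the product experiment of Step 2, and include its randomization in the data. Put $\Pi'=\mathbb E[\Pi\mid\text{data}]$. Bayes' formula, Hölder's inequality and (8) give
$$\mathbb E|\Pi'|\le m\,\mathbb E_0\sup_U\Big|\int_UA\Big|\le m(5\mu)^{3/4}\,\mathbb E_0\|A\|_{L_4(\Gamma)}\lesssim\mu^{1/4}\gamma .$$
The posterior is a product over columns, so conditional variances add. By (5) and (7),
$$\mathbb E(\Pi-\Pi')^2\lesssim m\,\mathbb E_0\sup_U\int\Big(\int_U\Psi_{t,s}\Big)^2Z_\theta\,d\pi\lesssim\sigma^2 .$$

*Step 6: comparison.* Suppose $\alpha a(1+2a)<1$. Then $\sigma/\gamma\to0$ by (9). The event $\{\Pi>c_2\gamma/2\}$ has probability tending to one under the photon rule. Under every Gaussian rule, its probability is at most $C\mu^{1/4}+o(1)$. Since $\mu$ can be arbitrarily small, the deficiency tends to one.

At equality, $\sigma/\gamma$ is bounded for fixed $\mu$. Clip $\Pi/\gamma$ to an interval $[-B,B]$. Clipping is 1-Lipschitz and changes a number $x$ by at most $x^2/B$. The photon rule has expected clipped payoff at least $c_2-C_\mu/B-o(1)$. Every Gaussian rule has at most $C\mu^{1/4}+C_\mu/B+o(1)$. Choose $\mu$ small and then $B$ large. This leaves a fixed gap for a bounded payoff. ∎

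For $a>0$, part (ii) follows from part (iii). The case $a=0$ uses the next lemma, which is needed again for tomography.

**Lemma 4** *Let $\lambda_0,\lambda_1\asymp1$ depend on $n$, with $n\|\lambda_1-\lambda_0\|_2^2\lesssim1$ and $n\|\lambda_1-\lambda_0\|_4^4\gtrsim1$. Over $\{\lambda_0,\lambda_1\}$, we have $\liminf_n\Delta(\mathcal P_n,\mathcal G_n)>0$.*

**Proof** The affinity $\mathcal H_s=\int dP_0^{1-s}dP_1^s$ cannot decrease under a Markov kernel, and it is uniformly continuous in total variation. If $\Delta\to0$ along a subsequence, the affinities of the two experiments therefore differ by $o(1)$.

Put $u=\lambda_0^{1/4}$ and $v=\lambda_1^{1/4}$. In the Poisson and Gaussian experiments, respectively, $-\log(\mathcal H_{1/4}\mathcal H_{3/4})$ equals
$$n\int(u-v)^2(u^2+uv+v^2)\qquad\text{and}\qquad\frac{3n}4\int(u-v)^2(u+v)^2 .$$
Both quantities are bounded. Their difference is $\frac n4\int(u-v)^4\gtrsim1$, which is a contradiction. ∎

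**Proof of Theorem 2(ii)** Only $a=0$ remains. Apply Lemma 4 with $f_1=1$, $f_2=2$, and flat edges at heights $1/2$ and $1/2+1/n$. ∎

**Proof of Proposition 1** Take $f_1=1$, $f_2=2$, and flat edges at heights $1/2$ and $1/2+\varepsilon$, where $n\varepsilon^{1+2a}=\log n$. The difference $g$ of the intensities is $\gtrsim\varepsilon^a$ between the edges. Hence $n\|g\|_2^2\to\infty$, and the affinity $\mathcal H_{1/2}$ of the unbinned laws tends to zero.

Also $0\le g\lesssim\varepsilon|y-\frac12|^{a-1}$. The pixel averages thus satisfy $\bar g\lesssim\varepsilon(N^{-1}+|y-\frac12|)^{a-1}$. The squared Hellinger distance between the binned laws is
$$\lesssim n\|\bar g\|_2^2\lesssim(\varepsilon N)^{1-2a}\log n\to0 .$$
∎

## C Proof of the Tomography Theorem

**Proof of Theorem 3(i)** We show that the sinograms have edges of type $(\frac12,\frac32)$ along $s=H(\varphi)$. The term $\mathcal Rf_1$ is bounded in $C^\beta$. The term $\mathcal R(f_21_D)$ vanishes for $u=s-H(\varphi)\ge0$. For $u<0$, it equals
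$$\int_{t_-}^{t_+}f_2(se_\varphi+te_\varphi^\perp)\,dt,$$
where $t_\pm$ are the endpoints of the chord.

Let the outward normals at these endpoints have angles $\varphi\pm\vartheta_\pm$. With $r=H+H''\asymp1$,
$$|u|=\int_0^{\vartheta_\pm}r(\varphi\pm\vartheta)\sin\vartheta\,d\vartheta,\qquad t_\pm-H'(\varphi)=\pm\int_0^{\vartheta_\pm}r(\varphi\pm\vartheta)\cos\vartheta\,d\vartheta .$$
Thus $\vartheta_\pm\asymp|u|^{1/2}$ and $|t_\pm-H'|\lesssim|u|^{1/2}$. Moreover $\pi-\vartheta_\pm\gtrsim1$, because the line is at distance at least $1/L$ from the opposite tangent.

Implicit differentiation gives
$$\partial_st_\pm=\mp\cot\vartheta_\pm,\qquad(\partial_\varphi+H'\partial_s)t_\pm=(H'-t_\pm)\,\partial_st_\pm-s .$$
The first expression is $O(|u|^{-1/2})$, and the second is $O(1)$. This proves (E1).

A chord at small depth $|u|$ has length $\asymp|u|^{1/2}$. On it, $f_2$ has the constant sign that it takes on $\partial D$, and $|f_2|\gtrsim1$. This proves (E2).

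On $u\le-\rho$, the implicit function theorem gives $|\nabla\vartheta_\pm|\lesssim\rho^{-1/2}$. The gradients of $t_\pm$ are therefore Lipschitz with constant $O(\rho^{-C})$. This proves (E3) with $\eta=\beta-1$. Theorem 1 applies, since $2/3<1$. ∎

**Proof of Theorem 3(ii)** The perturbations are edge bumps of the kind used in [12]. We mix over their signs by the second-moment method [19]. We also use the classical identities
$$\int\mathcal Rg\,\mathcal Rg'=\iint\frac{g(q)g'(q')}{|q-q'|}\,dq\,dq',\qquad\|\mathcal Rg\|_2^2=c\int\frac{|\hat g(\omega)|^2}{|\omega|}\,d\omega. \tag{11}$$

Put $\varepsilon=n^{-1/2}$ and $z=y-\frac12$. Divide the segment into $m$ intervals of length $w\asymp\varepsilon^{1/\alpha}$. On interval $i$, let $\chi_i$ be a rescaled smooth bump with values in $[0,1]$ that equals one on the middle half. For a suitable constant in $w$, all the edges
$$z=\varepsilon\sum_i\tau_i\chi_i(x),\qquad\tau\in\{-1,1\}^m,$$
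belong to the class.

Define $g_i=\frac12\,1\{|z|<\varepsilon\chi_i(x)\}$ and $g=\operatorname{sgn}(z)\sum_ig_i$. The corresponding images are $1_{D_0}+g+\sum_i\tau_ig_i$. Let $\lambda_0$ be the intensity for $D_0$. Then
$$\lambda_\tau=\lambda_1+\sum_i\tau_ir_i,\qquad\lambda_1=\lambda_0+\mathcal Rg,\qquad r_i=\mathcal Rg_i .$$

*The mixture is close to $\lambda_1$.* By (11), the matrix $A_{ij}=n\int r_ir_j/\lambda_1$ satisfies
$$0\le A_{ij}\lesssim\frac{w\log n}{1+|i-j|}.$$
Its operator norm is therefore $\lesssim w\log^2n$. Let $\tau$ and $\tau'$ be independent uniform sign vectors. The $\chi^2$ divergence of the Poisson mixture from the Poisson law at $\lambda_1$ is
$$\mathbb Ee^{\tau^{\mathsf T}A\tau'}-1\le e^{m\|A\|^2/2}-1\to0 .$$

The same formula holds for the Gaussian mixture once its means are linearized about $\lambda_1$. To bound the linearization error, note that $0\le r_i\lesssim w$ and $\sum_ir_i\lesssim1$, so that $\sum_ir_i^2\lesssim w$. The average squared error in the mean is
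$$\lesssim n\,\mathbb E\Big\|\sum_i\tau_ir_i\Big\|_4^4\le3n\int\Big(\sum_ir_i^2\Big)^2\lesssim w\log n\to0 .$$
Thus, in both experiments, the mixture is within $o(1)$ in total variation of the law at $\lambda_1$.

A kernel that is uniformly accurate over the class is equally accurate for mixtures. It therefore suffices to check Lemma 4 for $\lambda_0$ and $\lambda_1$.

*The two-point experiments differ.* For each $x$, the Fourier transform of $g$ in $z$ is $O(\min(\varepsilon^2|\omega_2|,|\omega_2|^{-1}))$. Using $|\omega|\ge|\omega_2|$ in (11) gives $\|\mathcal Rg\|_2^2\lesssim\varepsilon^2=1/n$.

The lines whose height stays between $\varepsilon/4$ and $\varepsilon/2$ above the whole segment form a set of measure $\gtrsim\varepsilon^2$. On each of them, $\mathcal Rg\gtrsim1$. Hence $n\|\mathcal Rg\|_4^4\gtrsim1$, and Lemma 4 completes the proof. ∎

## References

[1] F. J. Anscombe, "The transformation of Poisson, binomial and negative-binomial data," *Biometrika*, vol. 35, pp. 246–254, 1948.

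[2] R. M. Willett and R. D. Nowak, "Platelets: A multiscale approach for recovering edges and surfaces in photon-limited medical imaging," *IEEE Trans. Med. Imaging*, vol. 22, pp. 332–350, 2003.

[3] A. Spitzer, L. Baldassari, V. Debarnot, and I. Dokmanić, "Gaussian surrogates for Poisson imaging: Some theoretical and empirical results," arXiv:2602.17274, 2026.

[4] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed., Springer, New York, 2000.

[5] M. Nussbaum, "Asymptotic equivalence of density estimation and Gaussian white noise," *Ann. Statist.*, vol. 24, pp. 2399–2430, 1996.

[6] L. D. Brown, A. V. Carter, M. G. Low, and C.-H. Zhang, "Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift," *Ann. Statist.*, vol. 32, pp. 2074–2097, 2004.

[7] L. D. Brown and C.-H. Zhang, "Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2," *Ann. Statist.*, vol. 26, pp. 279–287, 1998.

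[8] K. Ray and J. Schmidt-Hieber, "The Le Cam distance between density estimation, Poisson processes and Gaussian white noise," *Math. Stat. Learn.*, vol. 1, pp. 101–170, 2018.

[9] M. Reiß, "Asymptotic equivalence for nonparametric regression with multivariate and random design," *Ann. Statist.*, vol. 36, pp. 1957–1982, 2008.

[10] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Springer, New York, 1993.

[11] D. L. Donoho, "Wedgelets: Nearly minimax estimation of edges," *Ann. Statist.*, vol. 27, pp. 859–897, 1999.

[12] E. J. Candès and D. L. Donoho, "Recovering edges in ill-posed inverse problems: Optimality of curvelet frames," *Ann. Statist.*, vol. 30, pp. 784–842, 2002.

[13] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, New York, 1981.

[14] E. Clarkson, "Quantifying the loss of information from binning list-mode data," arXiv:1902.04606, 2019.

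[15] J. Beck, "Lower bounds on the approximation of the multivariate empirical process," *Z. Wahrsch. Verw. Gebiete*, vol. 70, pp. 289–306, 1985.

[16] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, 1970.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[18] S. Janson, *Gaussian Hilbert Spaces*, Cambridge Univ. Press, 1997.

[19] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York, 2003.
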